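\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}

\title{Spike train statistics of leaky Integrate-and-Fire networks\\ in the limit of vanishing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the stationary spike train distribution of a finite, discrete time, leaky Integrate-and-Fire network with constant currents and Gaussian noise has a limit as the noise vanishes. It does if no asymptotic noise-free orbit touches the firing threshold, a condition which holds outside countably many hyperplanes of parameters. Without this condition the limit can fail to exist. For each leak rate in $(0,1)$ and each $d$, we construct one network in which, by changing a single constant current, the firing rates of $d$ neurons can be made to accumulate on any nonempty compact connected subset of $[0,1]^d$. For rational parameters we characterize the sets which occur, and we show that the existence of the limit is $\Pi_3$-complete, hence undecidable.
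\end{abstract}

\section{Introduction}

Neurons are noisy, and a network of neurons is usually described by statistical indicators such as firing rates and spike correlations. When the noise is weak, one expects these indicators to be nearly independent of its exact level. The network should spend its time near the attractors of the noise-free dynamics, in proportions which settle down as the noise decreases. This expectation is implicit whenever a small noise is added to a model in order to single out one statistics.

The discrete time leaky Integrate-and-Fire network of Soula, Beslon and Mazet \cite{SBM} is a good place to test it. Cessac studied this model without noise in \cite{C1}. Its dynamics is generically periodic, possibly with many attractors, and the exceptions come from orbits which approach the threshold, in particular the ``ghost orbits'' which do so without firing. In \cite{C2} he added Gaussian noise of amplitude $\sigma$ and associated with every $\sigma>0$ a unique Gibbs distribution on spike trains (see \cite{CMC} for later developments). He observed that his estimate of its effective memory diverges as $\sigma\to0$. Does the distribution itself converge? We have not found this question in the literature.

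General theories do not answer it. Large deviations \cite{FW} give the weights of the attractors up to subexponential factors, which is not enough when several attractors tie. The finer reduction to a finite chain in \cite{Be} concerns smooth maps, and estimates the transition probabilities with the same logarithmic precision. For the analogous zero temperature problem, one-dimensional Gibbs measures converge when the potential has finite range \cite{Br}, but there are counterexamples with continuous spins \cite{ER} and with Lipschitz potentials of infinite range \cite{CH}. The closest results are those of Gayral, Sablik and Taati \cite{GST} for two-dimensional lattice models and of Marsan and Sablik \cite{MS} for perturbed cellular automata. Following \cite{HS}, they realize very general connected sets as sets of accumulation points, and our Theorem \ref{th:rational} is modelled on their statements. These constructions have an infinite lattice, or a freely chosen potential, in which to store information. A neural network has finitely many variables and finitely many parameters, and its dynamics is a piecewise contraction.

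We obtain three results, for every leak rate $0<\gamma<1$. If the network has no ghost, in the sense of section \ref{s:ghost}, the limit exists, whether or not attractors tie (Theorem \ref{th:conv}). This covers an open set of parameters of full measure. Among the remaining networks there is one whose firing rates, as $\sigma\to0$, follow asymptotically any prescribed continuous curve, up to a change of parameter; the curve is selected by the constant current applied to one neuron (Theorem \ref{th:univ}). For rational parameters, computability and connectedness are the only constraints on the set of accumulation points of the rates, and convergence is undecidable (Theorem \ref{th:rational}).

The mechanism behind the last two results is that noise turns a ghost orbit into a timer, of duration about $\log(1/\sigma)/\log(1/\gamma)$ and with fluctuations of order one. The relative phases of a few timers form a memory whose capacity grows as $\sigma\to0$. We use several classical ideas: the simulation of automata by threshold gates \cite{Mi} and by noisy spiking neurons \cite{Ma2}, the storage of numbers in phase differences of noise-free oscillators \cite{Ma1}, computation by piecewise constant velocities \cite{AMP}, and the use of a real weight or of a biased coin as an oracle \cite{SS,LMSS}. The difficulty here is that the noise which creates the memory also corrupts it, and that the network is not told the value of $\sigma$.

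Section \ref{s:def} sets up the model and section \ref{s:conv} proves convergence in the absence of ghosts. In section \ref{s:machine} we make a network run a counter machine. Section \ref{s:limits} derives from this the possible behaviours of the firing rates.

\section{Definitions and preliminary results}\label{s:def}

\subsection{Model definition}

Fix $0<\gamma<1$ and normalize the threshold to $1$. A \emph{network} of $N$ neurons is a matrix of synaptic weights $W$ together with a vector of constant currents $I$. For $0<\sigma\le1$ the membrane potentials evolve by
\begin{equation}\label{dyn}
V_i(t+1)=\gamma(1-\omega_i(t))V_i(t)+J_i(\omega(t))+\sigma B_i(t),\qquad \omega_i(t)=\one\{V_i(t)\ge1\}.
\end{equation}
Here $J_i(\omega(t))=\sum_jW_{ij}\omega_j(t)+I_i$ is the \emph{current} received by neuron $i$, and the $B_i(t)$ are independent standard Gaussian variables. We write $\pi(x)=\PP(B_i(t)\ge x)$. A \emph{raster} is a sequence $(\omega(t))_{t\in\mathbb Z}$ of patterns in $\{0,1\}^N$, and a \emph{site} is a pair $(i,t)$. Constants never depend on $\sigma$, and asymptotic statements refer to $\sigma\to0$.

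\subsection{Two distributions on rasters}

For a raster $e$ and $s<t$ set
\[
\kappa_i^e(s,t)=\prod_{s<l<t}\gamma(1-e_i(l)),\qquad U_i^e(t)=\sum_{s<t}\kappa_i^e(s,t)J_i(e(s)).
\]
We consider two versions of the noise accumulated since the last spike:
\[
\text{(D)}\quad \xi_i^e(t;b)=\sum_{s<t}\kappa_i^e(s,t)b_i(s),\qquad\qquad
\text{(G)}\quad \xi_i^e(t;b)=\Big(\sum_{s<t}\kappa_i^e(s,t)^2\Big)^{1/2}b_i(t-1).
\]
In either case, $\mu_\sigma$ denotes the law of the solution $\omega$ of
\begin{equation}\label{fix}
\omega_i(t)=\one\{V_i(t)\ge1\},\qquad V_i(t)=U_i^\omega(t)+\sigma\xi_i^\omega(t;B),
\end{equation}
and $r_i(\sigma)=\mu_\sigma(\omega_i(0)=1)$ is the firing rate of neuron $i$. Convergence of measures means convergence on cylinders.

Case (D) is the dynamics \eqref{dyn} started in the infinite past. In case (G) the transition probabilities are those of \cite{C2}, so that $\mu_\sigma$ is the Gibbs distribution of that paper. The two are identified in \cite{C2}, but they differ in general: the silence of a neuron conditions its accumulated noise, which is then no longer Gaussian. \emph{All our statements and proofs hold in each of the two cases.}

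\subsection{Elementary bounds}

We have $|U_i^e(t)|\le U^*:=\max_i\|J_i\|_\infty/(1-\gamma)$, and
\begin{equation}\label{forget}
|U^e_i(t)-U^{e'}_i(t)|\le2U^*\gamma^n\quad\text{if $e=e'$ on $[t-n,t)$.}
\end{equation}
Put $\Gamma=(1-\gamma)^{-2}$ and $\Xi_i(t)=(1-\gamma)^{-1}\sum_{l\ge0}\gamma^l|B_i(t-1-l)|$. Then $|\xi_i^e(t;B)|\le\Xi_i(t)$ for every raster $e$. The sum of $\Xi$ over $k$ distinct sites has mean at most $k\Gamma$ and is a $\Gamma\sqrt k$-Lipschitz function of $B$. Gaussian concentration gives
\begin{equation}\label{conc}
\PP\big(\Xi\ge\Gamma(1+y)\text{ at $k$ given sites}\big)\le e^{-ky^2/2},\qquad y\ge0.
\end{equation}

\subsection{Permanent regime}

At fixed noise the statistics is computable, as is usual for noisy systems \cite{BGR}.

\begin{proposition}\label{p:perm}
Almost surely \eqref{fix} has a unique solution. It is stationary, and $\omega(t)$ depends only on the $B(s)$, $s<t$. The probability of each cylinder is continuous in $\sigma$. For rational $\gamma,W,I$ it is computable, with a computable modulus of continuity on each $[\sigma_0,1]$, uniformly in these data.
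\end{proposition}

\begin{proof}
Call $t$ a renewal time if $B_i(t)\ge\Xi_i(t)+(1+U^*)/\sigma$ for all $i$. Whatever the past raster, all neurons then fire at $t+1$, and the later raster is determined by the later noise.

Let $A>0$. By Markov's inequality, outside an event of probability at most $2N\Gamma/A$, at least half of the times $t\in[0,n)$ satisfy $\max_i\Xi_i(t)\le A$. This condition involves only the noise before $t$. Hence
\[
\PP(\text{no renewal in }[0,n))\le 2N\Gamma/A+\big(1-\pi(A+(1+U^*)/\sigma)^N\big)^{n/2}.
\]
So there are arbitrarily negative renewal times, which gives the first two assertions.

Up to the same error, the probability of a block equals its probability $n$ steps after a time when all neurons fire. The latter is a finite sum of terms $\PP(\sigma B\in\Pi)$, where the $\Pi$ are explicit finite-dimensional polyhedra independent of $\sigma$. The remaining assertions follow.
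\end{proof}

\subsection{Ghosts}\label{s:ghost}

The \emph{slack} of a raster $e$ at the site $(i,t)$ is the affine function
\[
g^e_{i,t}(b)=(2e_i(t)-1)\big(U^e_i(t)+\xi_i^e(t;b)-1\big).
\]
Call $e$ \emph{admissible} if $g^e_{i,t}(0)\ge0$ at all sites. The set $\Sigma$ of admissible rasters is compact and shift invariant. It contains all limits of shifts of noise-free spike trains, so it is not empty. A \emph{ghost} is an admissible raster with $U_i^e(t)=1$ at some site.

\begin{proposition}\label{p:ghost}
(i) If there is no ghost, $\Sigma$ is a finite set of periodic rasters, and there is $\delta>0$ such that $g^x_{i,t}(0)\ge\delta$ for all $x\in\Sigma$ and all sites.

(ii) For given $N$ and $\gamma$, the set of $(W,I)$ having a ghost is closed and is contained in a countable union of hyperplanes.
\end{proposition}

\begin{proof}
(i) Compactness gives $\delta$. By \eqref{forget}, for $n$ large and $x\in\Sigma$, the pattern $x(t)$ is a function of the $n$ preceding ones. A map of a finite set has finitely many bi-infinite orbits, all periodic.

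(ii) Closedness follows from compactness, after shifting the time of contact to $0$. For a periodic raster $e$, the equation $U_i^e(t)=1$ defines a hyperplane, since the coefficient of $I_i$ is at least $1$. Take $(W,I)$ outside all these hyperplanes and let $x\in\Sigma$. Let $Y$ be a minimal closed invariant subset of the set of accumulation points of the shifts of $x$ towards the past.

For some $n$, each neuron either never fires in $Y$ or fires in every window of length $n$. For a neuron of the second kind, $U_i(t)$ depends only on the last $n$ patterns. It is therefore a value taken on a periodic raster, and is not $1$. So in $Y$ each pattern is a function of the $n$ preceding ones, and $Y$ is a periodic orbit. Its slacks are bounded away from $0$ by the choice of $(W,I)$.

By \eqref{forget}, an admissible raster which follows $Y$ for long enough follows it for ever. The raster $x$ does so arbitrarily far in the past. Hence $x\in Y$, and $x$ is not a ghost.
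\end{proof}

\section{The limit in the absence of ghosts}\label{s:conv}

In this section there is no ghost. We compute the probabilities of transitions between periodic orbits up to a factor $1+o(1)$. A transition may pause near intermediate orbits, and the unbounded memory couples its successive stages. We handle this by observing the network on a time scale so long that the transitions with decoupled stages dominate.

\subsection{Setting and notations}

The shift orbits in $\Sigma$ are called \emph{cycles}, and $P$ is a common period. Put
\[
\ell=\lceil\sigma^{-3}\rceil,\qquad R=\lceil e^{1/\sigma}\rceil .
\]
A quantity is \emph{negligible} if it is $O(e^{-A/\sigma^2})$ for every $A$. A function of $\sigma$ is \emph{tame} if it is equivalent to $cR^{j}\sigma^{k}e^{-a/\sigma^2}$ for some $c>0$ and real $j,k,a$. Sums, products and quotients of tame functions are tame, and a tame function has a limit in $[0,\infty]$.

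Let $\cH$ be the Hilbert space of square summable $b=(b_i(t))$. The operator $b\mapsto\xi^e(\cdot\,;b)$ has norm at most $\Gamma$ on $\cH$. If $\Pi$ is defined by finitely many weak inequalities on slacks, then
\begin{equation}\label{convex}
\PP(\sigma B\in\Pi)\le\exp\Big(-\inf_{b\in\Pi\cap\cH}\|b\|^2/2\sigma^2\Big),
\end{equation}
because $\Pi$ lies in the half-space which supports it at its point of least norm.

\paragraph{Truncation.}
Define $\hat g^e_{i,t}$ like $g^e_{i,t}$, keeping only the terms $s\ge t-\ell$ in the sums. It depends only on $e$ in $[t-\ell,t]$ and on the noise in $[t-\ell,t)$. Uniformly in $e$,
\[
|g^e_{i,t}(\sigma B)-\hat g^e_{i,t}(\sigma B)|\le C\gamma^\ell\big(1+\Xi_i(t)+\Xi_i(t-\ell)\big),
\]
while for fixed $e$ the variable $\hat g^e_{i,t}(\sigma B)$ is Gaussian with variance at least $\sigma^2$. Hence, outside an event of negligible probability, $g^{e'}_{i,t}(\sigma B)$ has the strict sign of $\hat g^e_{i,t}(\sigma B)$ simultaneously for all $e'$ which agree with $e$ on $[t-\ell,t]$.

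We use this for at most $e^{O(1/\sigma)}$ sites and blocks at a time. It has two consequences, up to negligible errors. If $\omega$ has followed $e$ for $\ell$ steps, it continues to do so exactly as long as the $g^e_{i,t}(\sigma B)$ are nonnegative. And conditions on slacks at times more than $\ell$ apart are independent; they are also independent of the part of $\omega$ which precedes them by more than $\ell$.

\subsection{Defects and links}

A time $t$ is a \emph{defect} of a raster $e$ if $e$ agrees on $[t-P,t]$ with no element of $\Sigma$. Two elements of $\Sigma$ which agree at $P$ consecutive times are equal. So $e$ has no defect in $[s,t]$ if and only if it follows one element of $\Sigma$ on $[s-P,t]$.

A \emph{link} is a raster with finitely many defects, the first one at time $1$. It goes from one cycle to another, possibly the same. Its \emph{gaps} are the differences between successive defects. Since $e(t)=e(t-P)$ when $t$ is not a defect, a link is determined by its past, its defects and its patterns at the defects. Its \emph{cost} is
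\[
a(e)=\min\{\tfrac12\|b\|^2:\ b\in\cH,\ g^e_{i,t}(b)\ge0\text{ at all sites}\}.
\]
This set is closed and convex. It is nonempty, since only finitely many constraints fail at $b=0$ and $\xi^e(\cdot\,;b)$ can be given any finitely supported values.

\begin{lemma}\label{l:defect}
There is $c_0>0$ such that, for each $k\ge1$, a link with $k$ defects has cost at least $c_0k$, and for small $\sigma$
\[
\PP(\omega\text{ has at least $k$ defects in }[-R^2,R^2])\le e^{-c_0k/\sigma^2}.
\]
\end{lemma}

\begin{proof}
There are $n$ and $\eta>0$ such that, within time $n$ of any defect of any raster $e$, some site has $g^e(0)\le-\eta$. Otherwise compactness would give an admissible raster with a defect. So $k$ defects produce at least $k/(2n+1)$ sites at which the noise term must be at least $\eta$ in absolute value. The first claim follows from the bound on the operator norm. The second follows from \eqref{conc} and a union bound over $e^{O(k/\sigma)}$ choices of sites.
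\end{proof}

\begin{lemma}\label{l:stay}
There is $A_0$ with the following property. For each cycle $O$ there is $m(O)\ge e^{-A_0/\sigma^2}$ such that
\[
m_n(x):=\PP(\omega=x\text{ on }[1,n])\sim m(O),
\]
uniformly for $x\in O$ and $R/8\le n\le2R$.
\end{lemma}

\begin{proof}
Fix $n_0$ with $2U^*\gamma^{n_0-1}\le\delta/8$. With probability tending to one, $|V_i(-n_0)|\le U^*+1$ for all $i$. Given the past, $V(t+1)$ has independent Gaussian coordinates, with variances of order $\sigma^2$ and with bounded means if $V(t)$ is bounded. So, with probability at least $e^{-C/\sigma^2}$, we have $|V_i(t)-U^x_i(t)|\le\delta/8$ for all $i$ and $-n_0<t\le0$. Then $\omega=x$ at these times, and $|\sigma\xi^\omega_i(0;B)|\le\delta/4$.

Independently, with probability tending to one, $|\sigma B_i(t)|\le(1-\gamma)\delta/4$ for all $i$ and $0\le t\le R^2$. By induction, $\omega=x$ and $|\sigma\xi^\omega_i|\le\delta/4$ then persist until time $R^2$. Thus $m_{R^2}(x)\ge e^{-A_0/\sigma^2}$.

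Since $2^{-\ell}$ is negligible, some $n\in\{\ell,2\ell,\dots,\ell\cdot\ell\}$ satisfies $m_n(x)\le2m_{n+\ell}(x)$. By truncation,
\[
m_{n+\ell}(x)-m_{R^2}(x)\le m_n(x)NR^2e^{-c/\sigma^2}+\text{negligible}=o(m_{n+\ell}(x)).
\]
By monotonicity, all the $m_{n'}(x)$ with $n+\ell\le n'\le R^2$ are equivalent. Finally $m_{n'+P}(x)\le m_{n'}(x')$ for $x,x'\in O$, by stationarity.
\end{proof}

\begin{lemma}\label{l:link}
For each link $e$ there are a finite set $\cK$ of sites and $\eta>0$ such that the event $\cE(e)=\{g^e_\alpha(\sigma B)\ge0\text{ for all }\alpha\in\cK\}$ satisfies
\[
\PP(\cE(e))\sim c\,\sigma^ke^{-a(e)/\sigma^2},\qquad
\sup_{\alpha\notin\cK}\PP\big(\cE(e),\ g^e_\alpha(\sigma B)\le0\big)\le e^{-(a(e)+\eta)/\sigma^2},
\]
for some $c>0$ and $k\ge0$.
\end{lemma}

\begin{proof}
Let $b^*$ be the minimizer which defines $a(e)$. Since $\xi_i^e(t;b^*)\to0$ as $|t|\to\infty$, the set $\cK=\{\alpha:g^e_\alpha(b^*)=0\}$ is finite, and the other slacks at $b^*$ exceed some $\eta'>0$. The gradients $\nabla g^e_\alpha$ are bounded, so these other constraints hold near $b^*$. By convexity, $b^*$ is also the minimizer under the constraints in $\cK$ alone. Thus $b^*=\sum_{\cK}\lambda_\alpha\nabla g^e_\alpha$ with $\lambda_\alpha\ge0$.

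Translating the Gaussian measure by $b^*/\sigma$ gives
\[
\PP(\cE(e))=e^{-a(e)/\sigma^2}\,\EE\big[e^{-\sum_\cK\lambda_\alpha Z_\alpha/\sigma};\ Z_\alpha\ge0\text{ for all }\alpha\in\cK\big],\qquad Z_\alpha=\langle\nabla g^e_\alpha,B\rangle .
\]
The Gaussian vector $Z$ is nondegenerate, because the last nonzero coordinate of $\nabla g^e_{i,t}$ is at $(i,t-1)$. Rescale by $\sigma$ the $k$ coordinates with $\lambda_\alpha>0$. Dominated convergence gives the first estimate.

If $b$ satisfies the constraints in $\cK$, and $g^e_\alpha(b)\le0$ for some $\alpha\notin\cK$, then
\[
\|b\|^2\ge\|b^*\|^2+\|b-b^*\|^2\ge2a(e)+(\eta'/\Gamma)^2 .
\]
Now use \eqref{convex}.
\end{proof}

\subsection{Optimal chains}

Fix two cycles $O\ne O'$. A \emph{chain} is a finite sequence of links, each starting on the cycle where the previous one ends, which leads from $O$ to $O'$. Its cost is the sum of the costs of its links.

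A link can be \emph{cut} at any gap of size at least $2$. Inside the gap it follows some $x\in\Sigma$. We replace its future, respectively its past, by $x$, and translate the second piece so that it is a link. Conversely, two consecutive links which meet on a cycle $O''$ can be \emph{glued}. The possible sizes of the new gap are the integers $\ge2$ in one residue class modulo $|O''|$. A gap is \emph{long} if its size is at least $10\ell$.

\begin{lemma}\label{l:chain}
The infimum $a^*$ of the costs of chains is attained. The chains of cost $a^*$ have a maximal length $j$, and those of length $j$ form a finite set $\cM$. There is $\eta\in(0,1)$ such that, for small $\sigma$, every link from $O$ to $O'$ with at least $j-1$ long gaps and with cost at most $a^*+\eta$ gives an element of $\cM$ when it is cut at its long gaps.
\end{lemma}

\begin{proof}
Consider a sequence of chains of bounded cost. By Lemma \ref{l:defect} their numbers of defects and of links are bounded. Pass to a subsequence along which these numbers are constant and each gap is constant or tends to infinity. Cut at the diverging gaps. Along a further subsequence the resulting chain is constant; call it the limit chain.

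Its cost is at most the lower limit of the costs. Indeed, translate the minimizers so as to follow one piece $e_h$, and take a weak limit $b_h$. The translated rasters converge to $e_h$, so the constant terms of the slacks converge and their gradients converge in norm. Hence $b_h$ satisfies the constraints of $e_h$. Since the pieces move apart, Fatou's lemma bounds $\frac12\sum_h\|b_h\|^2$ by the lower limit of the costs.

It follows that $a^*$ is attained, and $j\le a^*/c_0$. An infinite sequence of distinct elements of $\cM$ would have a diverging gap, and so would give a longer chain of cost $a^*$.

If the last claim failed, there would be counterexamples with $\sigma\to0$ and with costs tending to $a^*$. Their limit chain has cost $a^*$ and length at least $j$, so it belongs to $\cM$. Then exactly $j-1$ gaps diverge, and eventually they are the long ones. This is a contradiction.
\end{proof}

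\subsection{Transitions between cycles}

Call $t$ a \emph{rest time} if $\omega$ has no defect in $(t-R,t]$, and label it by the cycle which $\omega$ follows there. Let $F(O,O')$ be the probability that $0$ is a rest time with label $O$ and that the next rest time has label $O'$.

\begin{proposition}\label{p:rate}
For $O\neq O'$ the function $F(O,O')/m(O)$ is tame.
\end{proposition}

\begin{proof}
We have $F(O,O')=\sum_eF(e)$. The sum runs over the links from $O$ to $O'$ whose gaps are at most $R$, and
\[
F(e)=\PP\big(\omega=e\text{ on }(-R-P,n(e)]\big),\qquad n(e)=R+\text{the last defect of }e.
\]
Fix $k$ with $c_0k>A_0+a^*+1$. By Lemmas \ref{l:defect} and \ref{l:stay}, the links with more than $k$ defects contribute at most $m(O)e^{-(a^*+1)/\sigma^2}$. There remain $O(R^k)$ links. For such a link, let $\Lambda$ be the set of sites with time in $(-R/2,n(e)]$, and put
\[
E_1=\{\omega=e\text{ on }(-R-P,-R/2]\}\ \subset\ E_2=\{\omega=e\text{ on }(-R,-3R/4]\}.
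\]
Both events have probability equivalent to $m(O)$.

\emph{A uniform upper bound.} Suppose that $b$ satisfies the constraints in $\Lambda$, and that $\frac12\|b\|^2\le a^*+1$. There are times $s\in(-R/2,-R/4)$ and $s'\in(n(e)-R/4,n(e))$ at which $\sum_i\xi_i^e(\cdot\,;b)^2\le C/R$. Modify $b$ so that $\xi^e$ is unchanged on $[s,s']$ and vanishes elsewhere. This increases $\|b\|^2$ by at most $2C/R$, and all the constraints now hold, by \eqref{forget}. So $a(e)\le\frac12\|b\|^2+C/R$. Up to a negligible error, $E_2$ is independent of the constraints in $\Lambda$. Hence \eqref{convex} gives
\begin{equation}\label{upper}
F(e)\le2m(O)\exp\big(-\min\{a(e),a^*+1\}/\sigma^2\big).
\end{equation}

\emph{The main terms.} Let $e$ be obtained by gluing $(e_1,\dots,e_j)\in\cM$ with long gaps. Let $\cE$ be the intersection of the translated events $\cE(e_h)$, and let $\cK$ be the union of the translated sets of sites of Lemma \ref{l:link}. On each window $[t-\ell,t]$, the raster $e$ agrees with the translate of the nearest piece $e_h$. Up to negligible errors, truncation therefore gives $\PP(\cE)=\prod_h\PP(\cE(e_h))$ and
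\[
\PP(E_1)\PP(\cE)-\PP(E_2)\sum_{\alpha\in\Lambda\setminus\cK}\PP\big(\cE,\ g^e_\alpha(\sigma B)\le0\big)\ \le\ F(e)\ \le\ \PP(E_2)\PP(\cE).
\]
In each term of the sum, attach $\alpha$ to the nearest piece and factor out the other pieces. By Lemma \ref{l:link} the term is at most $e^{-(a^*+c)/\sigma^2}$, and there are $O(R)$ terms. So $F(e)\sim m(O)\prod_h\PP(\cE(e_h))$, uniformly in the gaps.

The number of gluings of a given chain is equivalent to a positive constant times $R^{j-1}$. The total contribution of $\cM$ is thus equivalent to
\begin{equation}\label{main}
c\,m(O)R^{j-1}\sigma^{k'}e^{-a^*/\sigma^2}
\end{equation}
for some $c>0$ and some $k'$.

\emph{The other terms.} There are $O(\ell^kR^{j-2})$ links with at most $j-2$ long gaps, and each has cost at least $a^*$. All remaining links have cost greater than $a^*+\eta$, by Lemma \ref{l:chain}. By \eqref{upper}, both classes contribute a vanishing fraction of \eqref{main}, since $R$ grows faster than any power of $1/\sigma$ and $\log R=o(\sigma^{-2})$.
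\end{proof}

\subsection{Existence of the limit}

We use the Markov chain tree formula \cite[Ch.~6]{FW}. For an irreducible finite chain, the stationary weight of a state is proportional to the sum, over the spanning trees directed towards that state, of the products of the transition rates along the edges.

\begin{theorem}\label{th:conv}
If the network has no ghost, then $\mu_\sigma$ converges as $\sigma\to0$ to a measure carried by finitely many periodic rasters. For given $N$ and $\gamma$, this applies on an open set of $(W,I)$ whose complement lies in countably many hyperplanes.
\end{theorem}

\begin{proof}
Let $\varpi(O)$ be the probability that $0$ is a rest time with label $O$. By Lemma \ref{l:defect}, $\sum_O\varpi(O)\to1$. By Lemma \ref{l:stay}, $\varpi(O)\sim|O|m(O)$, and the elements of $O$ are asymptotically equally likely. It suffices to show that each $\varpi(O)$ converges.

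Entrances to a label and exits from it alternate, so stationarity gives
\[
\sum_{O'\ne O}F(O,O')=\sum_{O'\ne O}F(O',O).
\]
Thus $\varpi$ is stationary for the rates $F(O,O')/\varpi(O)$, which are tame by Proposition \ref{p:rate}. By the tree formula $\varpi(O)/\sum_{O'}\varpi(O')$ is tame, so it converges. The last assertion is Proposition \ref{p:ghost}.
\end{proof}

\section{Computing with ghosts}\label{s:machine}

Fix $d\ge1$, and define the integer $L$ by $\gamma^L\le\sigma<\gamma^{L-1}$. We build a network which is restarted at very rare times. After each restart it computes for $O(L^2)$ steps, and then displays the result until the next restart.

\subsection{Controllers}

Put $M=3\Gamma+1$ and $M'=M+1+(2M+2)/(1-\gamma)$. A \emph{controller} is a deterministic finite automaton attached to finitely many \emph{peripheral} neurons, the first $d$ of which are its outputs. At time $t$ it gives each of them a current, at least $-2M-2$, which depends only on its state $q(t)$. It reads their pattern $\mathbf a(t)$ and moves to the state $q(t+1)=\mathrm{next}(q(t),\mathbf a(t))$. One peripheral neuron receives in addition a constant \emph{stimulus} $w\in[0,1]$.

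The current $M'$ is the command ``fire''. Any current at most $-2M-1$ is the command ``be silent''. The initial state $q_0$ is never revisited, its successor does not depend on the pattern, and it commands all peripheral neurons to fire. For each $y\in\{0,1\}^d$ there is an absorbing state $q_y$, which commands the outputs $i$ with $y_i=1$ to fire and all other peripheral neurons to be silent.

In the \emph{ideal run} the controller starts from $q_0$ and, by definition, every command is obeyed at the next time step. Apart from this, the peripheral neurons follow \eqref{fix} with the currents they receive.

\begin{proposition}\label{p:embed}
To each controller one can associate a network, in which $w$ only enters as a term of one current $I_i$, and invariant measures $\rho_y$ on periodic orbits of rasters, under which neuron $i\le d$ has rate $y_i$, with the following property. If the ideal run is absorbed within $L^3/2$ steps with probability tending to one, then
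\[
\mu_\sigma-\sum_y\PP(\text{the ideal run ends in }q_y)\,\rho_y\longrightarrow0 .
\]
If $\gamma$, $w$ and the currents of the controller are rational, the network is rational and is obtained effectively.
\end{proposition}

\begin{proof}
Let $H=\lceil e^{3/\sigma^2}\rceil$. By \eqref{conc}, with probability tending to one, $\sigma\Xi_i(t)<3\Gamma$ for all $i$ and $|t|\le H$. We work on this event and in this time interval. A neuron then fires if $U_i\ge M$ and is silent if $U_i\le-M$. Consequently a current at most $-2M$ silences it at the next step. If $U_i(t)\ge-K$ with $K\ge0$, a current at least $M+K$ makes it fire. Recall that any affine function of the pattern can serve as a current.

\emph{Clock and gates.} A neuron $\mathsf c$ with current $(M+\frac{2M}{1-\gamma})(1-\omega_{\mathsf c})-2M\omega_{\mathsf c}$ fires at every other step. Let $\lambda$ be an affine function of the pattern with values in $\mathbb Z+\frac12$. Introduce two neurons $\mathsf g,\mathsf g'$ with currents
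\[
2M\lambda+K\omega_{\mathsf c}\qquad\text{and}\qquad2M\lambda+K(1-\omega_{\mathsf c}).
\]
These currents have a lower bound independent of $K\ge0$, so for large $K$ the clock forces the two neurons to fire alternately. The one forced at time $t$ is reset, so it has $U(t+1)=2M\lambda(\omega(t))$. The other one is forced at $t+1$. Hence the affine function $s=\omega_{\mathsf g}+\omega_{\mathsf g'}-1$ satisfies
\[
s(t+1)=\one\{\lambda(\omega(t))>0\}.
\]
We call $s$ a gate.

\emph{Restarts.} Let $\mathsf r$ be a neuron with zero current. By \eqref{conc} it is silent on $[-L^3,L^3]$ with probability tending to one. Fix $n$ with $3\Gamma\gamma^n\le1$. If $\sigma B_{\mathsf r}(t-1)\ge2$ and $B_{\mathsf r}(t-l)\ge0$ for $2\le l\le n$, then $\mathsf r$ fires in $[t-n,t]$. Since $H\pi(2/\sigma)\to\infty$, with probability tending to one $\mathsf r$ fires both in $[-H+2,-3H/4]$ and in $[-H/2,-L^3]$.

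\emph{The automaton.} Take one gate $s_{q,\mathbf a}$ for each state $q$ and each peripheral pattern $\mathbf a$. Put
\[
\chi_{q_0}=1-\sum_{q',\mathbf a}s_{q',\mathbf a},\qquad \chi_q=\sum_{\mathrm{next}(q',\mathbf a)=q}s_{q',\mathbf a}\quad(q\ne q_0).
\]
The gate $s_{q,\mathbf a}$ uses $\lambda=\chi_q-D_{\mathbf a}-\frac12-K'\omega_{\mathsf r}$. Here $D_{\mathbf a}$ is the Hamming distance from the peripheral pattern to $\mathbf a$, which is affine, and $K'$ is an integer which bounds all the $\chi_q$. A peripheral neuron receives the sum over $q$ of $\chi_q$ times the current prescribed in state $q$, plus its stimulus if it has one.

A spike of $\mathsf r$ turns all gates off. From then on $\chi_q$ is the indicator of the state of the controller, which is restarted at $q_0$ after each spike of $\mathsf r$. A bounded time after the first such spike, every peripheral neuron has $U_i\ge-1-(2M+2)/(1-\gamma)$, so that all later commands are obeyed.

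Let $\tau$ be the last spike of $\mathsf r$ before time $0$. It depends only on $B_{\mathsf r}$, so the peripheral noise after $\tau$ drives a copy of the ideal run. With probability tending to one, the network follows this run and is in its absorbing state $q_y$ throughout $[-L^3/3,L^3]$. In that state, after two steps, the raster follows an orbit of period two which depends only on $y$. Let $\rho_y$ be the invariant measure on this orbit. The claim follows since $\mu_\sigma$ is shift invariant.
\end{proof}

In the rest of this section we only consider ideal runs.

\subsection{Timers}

To \emph{start a timer} at time $t$ is to make a peripheral neuron fire at $t$, and to give it the current $1-\gamma$ from $t$ on. Until its next spike $U(t+n)=1-\gamma^n$, so without noise it would never fire again. With noise it \emph{rings} at time $t+T$, where
\[
T=\min\{n\ge1:\sigma\xi(n)\ge\gamma^n\}
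\]
and $\xi(n)$ is the noise term after $n$ steps without reset. Each start uses fresh noise. So all durations, of all timers, are independent copies of $T$.

\begin{lemma}\label{l:timer}
All moments of $|T-L|$ are bounded uniformly in $\sigma$, and $\operatorname{Var}T\ge1/4$.
\end{lemma}

\begin{proof}
The variable $\xi(n)$ is centred Gaussian with variance at most $(1-\gamma^2)^{-1}$. Hence $\PP(T=L-k)\le\pi(\gamma^{1-k}\sqrt{1-\gamma^2})$.

If $T>L+k$, then $\xi(n)<1$ for $L\le n\le L+k$. Let $k\ge2$ and $h=\lceil\log k/\log(1/\gamma)\rceil$. Given the past up to $n$, if $|\xi(n)|\le k$, then $\xi(n+h)\ge1$ with probability at least $\pi(2)$. So
\[
\PP(T>L+k)\le2(k+1)\pi\big(k\sqrt{1-\gamma^2}\big)+(1-\pi(2))^{\lfloor k/h\rfloor},
\]
which decays faster than any power of $k$.

Finally $\PP(T=n)\le\PP(\xi(n)>0)=1/2$. Two independent copies of $T$ therefore differ with probability at least $1/2$, which gives the bound on the variance.
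\end{proof}

\subsection{Registers and alarms}

Put $\Theta=3^{10}$ and $\Delta=2\Theta+2$, and fix $k\ge2$. The controller starts simultaneously timers numbered $0,\dots,2k$, and four more timers. Let $T^j_l$ be the $l$-th duration of timer $j$. With probability tending to one,
\begin{gather}
\Big|\sum_{m<l\le n}(T^j_l-\EE T)\Big|\le L^{0.01}\sqrt{n-m}\quad\text{for all $j$ and all }0\le m<n\le L,\label{good1}\\
u:=\Big|\sum_{l\le L/(40\Theta)}(T^1_l-T^0_l)\Big|\ge L^{0.49}.\label{good2}
\end{gather}
Indeed, by Lemma \ref{l:timer} and Rosenthal's inequality, the sum in \eqref{good1} has moment of order $300$ at most $C(n-m)^{150}$, and we take a union bound. The bound \eqref{good2} follows from Lemma \ref{l:timer} and the Berry--Esseen theorem. From now on we fix durations which satisfy \eqref{good1} and \eqref{good2}. Note that $u\le2L^{0.51}$.

\paragraph{Registers.}
Let $t_j(n)$ be the time of the $n$-th ring of timer $j\le 2k$. The controller restarts this timer at time $t_j(n)+\Delta+v_j(n)$. It chooses the integer \emph{velocity} $v_j(n)$, with $|v_j(n)|\le2\Theta$ and $v_0(n)=0$. The delay is at least $2$, which is the time needed to react. The \emph{registers} $X_j(n)=t_j(n)-t_0(n)$ satisfy
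\begin{equation}\label{reg}
X_j(n+1)=X_j(n)+v_j(n)+T^j_{n+1}-T^0_{n+1}.
\end{equation}
Whatever the velocities, for large $L$,
\begin{equation}\label{capacity}
|X_j(n)|\le L/9\qquad\text{for }n\le L/(19\Theta).
\end{equation}
In this range the $n$-th rings of these timers, which form \emph{round} $n$, precede all their $(n+1)$-th rings by at least $L/2$. The controller recognizes the end of a round by recording which timers have rung. From the order of the rings it learns which registers are positive, and it uses this to choose the velocities of the next round. All this needs a bounded memory.

\paragraph{Alarms.}
Take two of the extra timers and restart them with the fixed delays $\Delta$ and $\Delta+K$. With $\bar T=\EE T+\Delta=L+O(1)$, their $n$-th rings occur at $n\bar T+O(L^{0.51})$ and $n(\bar T+K)+O(L^{0.51})$. Let an \emph{alarm} sound when one of them has rung two more times than the other. Since $t_0(n)=n\bar T+O(L^{0.51})$, this happens after $L/K+O(L^{0.51})$ rounds.

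The \emph{first alarm} uses $K=40\Theta$, and the \emph{second alarm} uses the other pair and $K=20\Theta$. The second alarm sounds at a time $O(L^2)$, and \eqref{capacity} holds until then.

\begin{lemma}\label{l:linear}
Let $A$ be a $k\times k$ integer matrix with entries bounded by $2\Theta$. The controller has a subroutine with the following effect, unless the second alarm interrupts it. If all registers are bounded by some $S\ge L^{1/2}$, it stops after $O(S)$ rounds, with
\[
X=(X_1,\dots,X_k)\quad\text{replaced by}\quad AX+O(L^{0.01}\sqrt S),
\]
and with $X_{k+1},\dots,X_{2k}$ of size $O(L^{0.01}\sqrt S)$.
\end{lemma}

\begin{proof}
Let $v$ be a vector of velocities with $v_i=-1$. To \emph{drain} register $i$ along $v$, set $\varsigma=1$ if $X_i>0$ and $\varsigma=-1$ otherwise, and apply the velocities $\varsigma v$ until the answer to the test $X_i>0$ changes. Then wait for two rounds with zero velocities.

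Suppose that the registers are initially $O(S)$. By \eqref{reg} and \eqref{good1}, after $n\ge1$ rounds register $i$ equals $X_i-\varsigma n+O(L^{0.01}\sqrt n)$; the lag of one round is absorbed in the error. So the answer changes after $|X_i|+O(L^{0.01}\sqrt S)$ rounds. The effect is to add $X_iv$ to the vector of all registers, with an error $O(L^{0.01}\sqrt S)$.

First drain each register $k+j$ without moving the others. Next drain each register $i\le k$, giving register $k+j$ the velocity $A_{ji}$. Finally drain each register $k+j$, giving register $j$ the velocity $1$. Without errors, these $3k$ linear maps send $(X,X')$ to $(AX,0)$. They amplify the errors by a bounded factor.
\end{proof}

\subsection{Coins}

A peripheral neuron which fires at time $t$ and receives the current $1$ at that time has $V(t+1)=1+\sigma B(t)$. It gives the controller independent fair bits. The stimulus gives it a second coin.

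\begin{lemma}\label{l:coin}
There is a subroutine, lasting a bounded number of rounds with zero velocities, with the following property. For every $p\in[0,1]$ there is a stimulus $w\in[0,1]$ for which it returns $1$ with probability $p+O(2^{-\sqrt L})$, given the durations of the timers and all earlier tosses. For $p=0$ one can take $w=0$.
\end{lemma}

\begin{proof}
Fix an integer $\nu\ge4$ with $\beta=\gamma^\nu\le1/3$. Write $p=\sum_{l\ge1}p_l2^{-l}$ in binary, and put $w=(1-\gamma)\sum_lp_l\beta^l$.

The controller makes the stimulated neuron fire, and then gives it the current $-2M-1$. Every $\nu$ steps it subtracts a fresh fair bit from this current. These are commands to be silent. Once two rounds have ended, at the next step where a bit is due, it adds $1+(2M+1)/(1-\gamma)$ instead. It returns $1$ if the neuron fires at the following time $t$.

List the bits as $b_1,\dots,b_n$, the most recent first. Their number is of order $L$ and does not depend on their values. We have
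\[
U(t)-1=\sum_{l\ge1}p_l\beta^l-\sum_{l\le n}b_l\beta^l+O(\gamma^{L/2}),
\]
and the noise term is centred Gaussian with standard deviation $O(\gamma^L)$. Outside an event of probability $O(2^{-\sqrt L})$, the first index $l$ with $b_l\ne p_l$ is at most $\sqrt L$. The difference of the two sums then has the sign of $p_l-b_l$ and is at least $\beta^{\sqrt L}/2$ in absolute value. The probability that it is positive is $\sum_{l\le\sqrt L}p_l2^{-l}+O(2^{-\sqrt L})$, and the probability that the other terms reverse its sign is $O(2^{-\sqrt L})$.
\end{proof}

\subsection{Counter machines}

A \emph{machine} has finitely many states and counters $c_2,\dots,c_k\in\mathbb N$, initially zero. At each step it reads which counters vanish, a fair bit, and a bit equal to $1$ with probability $p$, all bits being independent. It then changes state and adds some $\epsilon_j\in\{-1,0,1\}$ to each $c_j$. Its output $y(n)\in\{0,1\}^d$ is a function of its state after $n$ steps. Such machines can carry out any algorithm \cite{Mi}, and two of them can be run in parallel. Call the machine \emph{slow} for the parameter $p$ if
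\[
\PP\big(y(n)\text{ is constant for }h\le n\le2h\big)\to1\qquad(h\to\infty).
\]
Put $h(\sigma)=\lfloor0.4\log_\Theta L\rfloor$.

\begin{proposition}\label{p:sim}
To each machine one can associate a network with one free stimulus such that, if the machine is slow for $p$ and $w$ is the stimulus of Lemma \ref{l:coin}, then
\[
\mu_\sigma-\sum_y\PP\big(y(h(\sigma))=y\big)\rho_y\longrightarrow0 .
\]
For rational $\gamma$ and $p=0$ the network is rational and is obtained effectively.
\end{proposition}

\begin{proof}
We describe a controller and apply Proposition \ref{p:embed}.

\emph{Creating a unit.} All velocities are zero until the first alarm. At that moment, by \eqref{good1}, all registers are $O(L^{0.51})$ and $X_1=\pm u+O(L^{0.27})$. The controller reads the sign, and uses Lemma \ref{l:linear} with $S=L^{0.52}$ to obtain
\[
X=u\,(1,-1,\dots,-1)+O(L^{0.27}).
\]
The diffusion of the phases has thus supplied a length $u$ much larger than the errors and much smaller than the capacity \eqref{capacity}.

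\emph{One step of the machine.} The controller keeps the state of the machine in its own state. It tosses the two coins and interprets $X_j\le0$ as $c_j=0$. It then applies Lemma \ref{l:linear} to the map
\[
X_1\mapsto\Theta X_1,\qquad X_j\mapsto\Theta(X_j+2\epsilon_jX_1)\quad(2\le j\le k),
\]
and updates the state of the machine. At the second alarm it enters $q_y$, where $y$ is the current output.

\emph{Errors.} Let $n_+=\lceil0.6\log_\Theta L\rceil$. We claim that after $n\le n_+$ completed steps the simulation is correct, and that
\[
\big\|X-\Theta^nu\,(1,2c_2-1,\dots,2c_k-1)\big\|_\infty\le\varepsilon_n\Theta^nu,\qquad\varepsilon_n=O(3^nL^{-0.22}).
\]
Since $3^{n_+}\le3L^{0.06}$, this gives $\varepsilon_n=o(1)$. The claim holds for $n=0$ by \eqref{good2}. If it holds for $n$, the zero tests are answered correctly. Also, as $c_j\le n$, all registers are bounded by $S_n=\Theta^nL^{0.52}$. The tosses move them by $O(L^{0.01})$, and the map has norm at most $3\Theta$ for the supremum norm. Hence
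\[
\varepsilon_{n+1}\le3\varepsilon_n+C\,\frac{L^{0.01}\sqrt{S_n}}{\Theta^nu}\le3\varepsilon_n+CL^{-0.22},
\]
with $C$ independent of $n$. This proves the claim.

\emph{The stopping step.} The initialization and the first $h=h(\sigma)$ steps take $O(\sum_{n\le h}S_n)=O(L^{0.92})$ rounds, so they are completed before the second alarm. Step $n_+$ is not, since it would give $X_1\ge L^{1.09}/2$, contrary to \eqref{capacity}. The run therefore ends in $q_{y(n)}$ for some $n\in[h,2h]$, at a time $O(L^2)$.

By Lemma \ref{l:coin}, the bits used can be coupled with those of the machine, except on an event of probability $O(h2^{-\sqrt L})$. Since the machine is slow, $y(n)=y(h)$ with probability tending to one.
\end{proof}

\section{Firing rates at vanishing noise}\label{s:limits}

Write $r(\sigma)=(r_1(\sigma),\dots,r_d(\sigma))$. Its set of accumulation points as $\sigma\to0$ is the \emph{limit set} of the network. By continuity (Proposition \ref{p:perm}), it is a nonempty compact connected subset of $[0,1]^d$.

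\subsection{Following a sequence}

Call \emph{path} a sequence $(z_j)$ of rational points of $[0,1]^d$ such that $z_{j+1}-z_j\to0$.

\begin{lemma}\label{l:path}
There is one machine with the following property. For every path there is a parameter $p$ for which the machine is slow and $\EE\,y(n)=z_{j(n)}+o(1)$, where $j(n)$ is nondecreasing and takes all large values. For a computable path the same holds with $p=0$, for a machine obtained effectively from a program for the path.
\end{lemma}

\begin{proof}
Enumerate the rational points of the cube, and code the $m$-th one by the word $0^m1$. Let $\zeta_1\zeta_2\dots$ be the concatenation of the codes of the $z_j$, and put $p=\sum_l2\zeta_l3^{-l}$.

The machine works in stages. In stage $s$ it tosses the biased coin $10^s$ times, and selects the interval of level $s$ of the ternary Cantor set which is nearest to the observed frequency. These intervals are at least $3^{-s}$ apart. By Chebyshev's inequality it thus recovers $\zeta_1\dots\zeta_s$ with probability at least $1-0.9^s$. It decodes the last complete word into a point $z$, taking $z=0$ if there is none. When the digits are right and $s$ is large, $z=z_{j_s}$, where $j_s\to\infty$ and $j_{s+1}-j_s\in\{0,1\}$.

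It also draws the $s$-th binary digit of a uniform variable $Y$, and keeps the earlier ones. With $Y_s$ the resulting truncation, the result of the stage is $(\one\{Y_s<z^{(i)}\})_{i\le d}$, where the $z^{(i)}$ are the coordinates of $z$. Its mean is $z_{j_s}+o(1)$. The results of stages $s$ and $s+1$ differ with probability at most
\[
2\cdot0.9^s+d\big(\|z_{j_{s+1}}-z_{j_s}\|_\infty+2^{2-s}\big)\longrightarrow0 .
\]

The first $s$ stages use a number of random bits which is fixed in advance, and they always terminate. So the longest possible duration of stage $s$ is a computable function of $s$. A deterministic machine, run in parallel, can therefore emit signals at steps $n_1<n_2<\dots$ such that $n_{s+1}>2n_s$ and $n_{s+1}-n_s$ exceeds the duration of stage $s+1$ (and $n_1$ that of stage $1$). At step $n_s$ the result of stage $s$ becomes the output and the next stage begins. An interval $[h,2h]$ sees at most two consecutive results, so the machine is slow.

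For a computable path, stage $s$ computes $z=z_s$ directly.
\end{proof}

\subsection{A universal network}

\begin{theorem}\label{th:univ}
Let $0<\gamma<1$ and $d\ge1$. There is a network, with all weights and all currents but one fixed, which has the following property. For every continuous $f:[0,\infty)\to[0,1]^d$ there are a value of the remaining current and a decreasing homeomorphism $\phi:(0,1]\to[0,\infty)$ such that
\[
r(\sigma)-f(\phi(\sigma))\longrightarrow0\qquad(\sigma\to0).
\]
As this current varies, the limit sets of the network are exactly the nonempty compact connected subsets of $[0,1]^d$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{p:sim} to the machine of Lemma \ref{l:path}. Given $f$, choose $t_j\uparrow\infty$ such that the oscillation of $f$ on $[t_j,t_{j+1}]$ tends to zero, and a path with $z_j-f(t_j)\to0$. For the corresponding stimulus,
\[
r(\sigma)=z_{j(h(\sigma))}+o(1).
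\]
As $\sigma$ decreases, the index $j(h(\sigma))$ takes all large values in increasing order, each on an interval of positive length. Choose $\phi$ so that it maps the closure of the $j$-th interval onto $[t_j,t_{j+1}]$ for all large $j$.

Let $\mathcal C\subset[0,1]^d$ be nonempty, compact and connected. For each $n$ there is a finite $1/n$-dense sequence in $\mathcal C$, with steps at most $1/n$, which starts and ends at a given point. Concatenate these sequences and interpolate linearly. The resulting curve $f$ accumulates exactly on $\mathcal C$.
\end{proof}

\subsection{Rational parameters}

Recall that a set of finite objects is $\Pi_3$ if it is defined by a formula $\forall\exists\forall$ with a decidable matrix, and $\Pi_3$-complete if in addition every $\Pi_3$ set reduces to it by a computable map.

\begin{theorem}\label{th:rational}
Let $\gamma\in(0,1)$ be rational.

(i) A subset of $[0,1]^d$ is the limit set of a network with rational weights and currents if and only if it is the set of accumulation points of a computable path.

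(ii) The set of networks with rational weights and currents, of arbitrary size, for which $\mu_\sigma$ converges as $\sigma\to0$ is $\Pi_3$-complete.
\end{theorem}

\begin{proof}
(i) Sufficiency follows from Lemma \ref{l:path} and Proposition \ref{p:sim}. Conversely, by Proposition \ref{p:perm} one can compute rationals $\sigma_j\downarrow0$ such that the oscillation of $r$ on $[\sigma_{j+1},\sigma_j]$ tends to zero, and rational points $z_j$ of the cube within $1/j$ of $r(\sigma_j)$. They form the required path.

(ii) Convergence means that for every cylinder and every rational $\varepsilon>0$ there is a rational $\sigma_0>0$ such that, for all rational $\sigma,\sigma'\in(0,\sigma_0)$, the two probabilities of the cylinder differ by at most $\varepsilon$. By Proposition \ref{p:perm} this is a $\Pi_3$ condition.

Finiteness of a recursively enumerable set is $\Sigma_2$-complete \cite{So}. So any $\Pi_3$ statement can be put effectively in the form ``each of the uniformly enumerable sets $E_1,E_2,\dots$ is finite''. Enumerate these sets together, with at most one new element at each step. Put $k_n=k$ if step $n$ adds an element to $E_k$, and $k_n=n$ if it adds nothing. The statement holds if and only if $k_n\to\infty$.

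Take $d=1$ and the path which, for $n=1,2,\dots$, goes from $0$ to $2^{-k_n}$ and back in $2n$ equal steps. It is computable, and it converges if and only if $k_n\to\infty$. The associated network satisfies
\[
\mu_\sigma=(1-z_{j(h(\sigma))})\rho_0+z_{j(h(\sigma))}\rho_1+o(1),
\]
so $\mu_\sigma$ converges if and only if the statement holds.
\end{proof}

\subsection{Consequences}

\paragraph{Uncomputable rates.}
A convergent computable sequence of rationals in $[0,1]$ is a path. So the numbers which occur as $\lim_{\sigma\to0}r_1(\sigma)$ in rational networks are exactly the limits of such sequences. They include the number whose binary digits list the halting Turing machines, although $r_1(\sigma)$ is computable at every rational $\sigma>0$.

\paragraph{Finite range approximations.}
In \cite{C2} the Gibbs distribution is approximated by irreducible Markov chains with a fixed memory depth. Their nonzero transition probabilities are products of factors $\pi(c/\sigma)$, $c\in\mathbb R$, which are tame. By the tree formula, each of these approximations converges as $\sigma\to0$, for every network. The oscillations of Theorem \ref{th:univ} are therefore absent from every approximation of fixed depth. They are an effect of the unbounded memory on the simplest of all observables.

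\section{Discussion and conclusion}

For a network without ghosts, a weak noise selects a definite spike train statistics. For general networks there is no such principle, and no algorithm tells the convergent cases from the others. Both conclusions hold for the dynamics \eqref{dyn} and for the Gibbs distribution of \cite{C2}. The networks of section \ref{s:limits} have the same asymptotic rates in the two cases. We do not claim that the two limits in Theorem \ref{th:conv} coincide.

\subsection{Small networks}

Our examples are large and finely tuned, and their rates vary extremely slowly with $\sigma$. They show what cannot be proved about the model in general, and are not proposed as biological circuits. We do not know the least number of neurons for which convergence fails, nor the least number of timers for which it is undecidable.

\subsection{Other observables and other models}

We have characterized the limit sets of finitely many firing rates. The set of all possible limit measures on rasters remains to be described. It would also be natural to consider the conductance based networks of \cite{CV}. There the leak depends on the past spikes and a spike does not erase all the memory of a neuron, so that both the renewal argument and the timers would have to be reconsidered.

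\end{document}
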